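# A Sharp Mismatch Tolerance in Analog Optimization: A Factor of Three for Linear Programs, None for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Adegbege, Song, and Braatz proposed solving convex programs in a prescribed time with a Newton-based ordinary differential equation (ODE) on the homogeneous complementarity model. Their analysis gives all integrators the same gain, which no circuit can do. This article determines how unequal the gains may be. If the ratio of the largest gain to the smallest is below 3, then for every linear program and every positive initial point the ODE reaches a strictly complementary solution in finite time. For every ratio above 3, it can fail on a linear program with two variables. The original execution-time certificate is lost under arbitrarily small mismatch, but replacing the residual norm by the complementarity gap restores it in the form $T\le 4\pi/(9k_{\min}-k_{\max})$. For quadratic programs, arbitrarily small mismatch causes failure already with one variable.

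## I. Introduction

No two capacitors are equal. An analog computer stores each state of an ODE on an integrator whose gain is $1/(RC)$, see for example [3]. A coefficient that appears once in the equations is therefore built many times in the circuit, each time with a different error.

In [1], a convex program is written as a homogeneous monotone complementarity problem (HMCP) and solved by a Newton-based ODE with one gain $k=\pi/(2T_p)$, where $T_p$ is the prescribed settling time. With a common gain, all residuals shrink in proportion, so the trajectory is a central path. Both the correctness of the answer and the time certificate rest on this fact, and it fails when the gains differ. This article asks: *how well must the integrators be matched?*

For a gradient flow, unequal gains only change the metric and are harmless. For a Newton flow, the product of a diagonal matrix and an ill-conditioned inverse Hessian need not be positive definite. One would therefore expect the tolerance to shrink with the conditioning and the dimension. For linear programs (LPs), it is an absolute constant.

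**Contributions.** Let $\rho=k_{\max}/k_{\min}$ be the ratio of the extreme gains.

1. If $\rho<3$, every LP is solved exactly or certified primal or dual infeasible, with no nondegeneracy or interior-point assumption (Theorem 1). Gain errors below $\pm50\%$ thus need no calibration. The constant 3 cannot be increased (Theorem 2).
2. For every $\rho>1$, the settling time of the original ODE is unbounded over LPs (Theorem 3). Changing one scalar signal gives a bound independent of the data, the dimension, and the initial point (Theorem 1).
3. For every $\rho>1$, the ODE can fail on a strongly convex quadratic program (QP) with one variable (Theorem 4).

**Related work and method.** The homogeneous model comes from [4], [5]. Robustness to device mismatch is named as future work in [1] and in its sequel [2]. With equal gains, the orbits are primal-dual affine-scaling trajectories, whose limits are classical [6], [5]. Separate primal and dual step lengths are common in interior-point methods [7], where centering and step control keep the iterates near the central path. The ODE here has neither safeguard, and every coordinate has its own gain. Failures of continuous trajectories without mismatch are known for semidefinite programs [8] and for specially constructed smooth convex functions [9].

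The proof treats the linear constraints as a lossless interconnection, in the spirit of circuit-based analyses such as [10]. It compares the state with a low-pass filtered Newton target. Adding a filter to a passivity argument is the idea behind dynamic multipliers [11], and the comparison function is a power divergence [12]. The new step is a bootstrap that raises the decay rate of this Lyapunov function by a fixed amount whenever $\rho<3$.

## II. Preliminaries: Homogeneous ODE with unequal gains

Consider the convex program $\min f(x)$ subject to $g(x)\le0$ and $x\ge0$, with $x\in\mathbb R^n$ and $m$ constraints. Put $N=n+m+1$ and $\bar x=\mathrm{col}(x,y)$, and define
$$
\phi(\bar x)=\begin{bmatrix}\nabla f(x)+\sum_i y_i\nabla g_i(x)\\-g(x)\end{bmatrix},\qquad
\psi(\bar x,\tau)=\begin{bmatrix}\tau\phi(\bar x/\tau)\\-\bar x^\top\phi(\bar x/\tau)\end{bmatrix}.
$$
The HMCP asks for $\hat x=\mathrm{col}(x,y,\tau)\ge0$ and $\hat s=\mathrm{col}(s,v,\kappa)\ge0$ at which the residual
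$$z=\mathrm{col}(\psi(\hat x)-\hat s,\ \hat x\odot\hat s)$$
vanishes. Since $\nabla\psi$ is positive semidefinite, each positive point has a unique Newton direction:
$$
\nabla\psi(\hat x)\Delta\hat x-\Delta\hat s=\hat s-\psi(\hat x),\qquad
\hat s\odot\Delta\hat x+\hat x\odot\Delta\hat s=-\hat x\odot\hat s. \tag{1}
$$
This article studies the following ODE in physical time $t_{\rm ph}$:
$$
\frac{d}{dt_{\rm ph}}\begin{bmatrix}\hat x\\ \hat s\end{bmatrix}
=\Big(\omega+\frac1\omega\Big)K\begin{bmatrix}\Delta\hat x\\ \Delta\hat s\end{bmatrix},\qquad K=\mathrm{diag}(k_1,\dots,k_{2N})\succ0. \tag{2}
$$
The gains are constant, and $\omega$ is either $\|z\|$ or the gap $G=\hat x^\top\hat s$. The ODE of [1, Thm. 1] is the case $K=kI$, $\omega=\|z\|$. A trajectory is considered on its maximal interval $[0,T)$ in the open positive orthant.

For a reference gain $k_0>0$, define the *Newton time* $t$ by $dt=k_0(\omega+1/\omega)\,dt_{\rm ph}$. Dots denote $d/dt$. Then
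$$
\mathrm{col}(\dot{\hat x},\dot{\hat s})=k_0^{-1}K\,\mathrm{col}(\Delta\hat x,\Delta\hat s),\qquad
T=\frac1{k_0}\int\frac{\omega}{1+\omega^2}\,dt. \tag{3}
$$
The orbits depend on neither $\omega$ nor $k_0$.

The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $t$. Such constants may depend on the problem, the gains, and the initial point.

## III. Preliminaries: What survives any mismatch in an LP

For the LP $\min c^\top x$ subject to $Ax\ge b$ and $x\ge0$, we have
$$
\psi(\hat x)=M\hat x,\qquad M=\begin{bmatrix}0&-A^\top&c\\A&0&-b\\-c^\top&b^\top&0\end{bmatrix}=-M^\top .
$$
By Tucker's theorem [13], every skew-symmetric $M$ admits $\hat x^*\ge0$ with $\hat s^*=M\hat x^*\ge0$ and $\hat x^*+\hat s^*>0$. Such a solution is called *strictly complementary*. It has either $\tau>0$, and then $x/\tau$ is optimal, or $\kappa>0$, and then $(x,y)$ certifies primal or dual infeasibility [4].

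Fix one such solution. Put $(p_i,q_i)=(\hat x_i,\hat s_i)$ if $\hat x_i^*>0$, and $(p_i,q_i)=(\hat s_i,\hat x_i)$ otherwise. Let $\mathcal L$ be the graph of $M$ in these coordinates. Skew-symmetry gives
$$
p^\top q'+p'^\top q=0\qquad\text{for all }(p,q),(p',q')\in\mathcal L. \tag{4}
$$
The cone $\mathcal C=\{d\ge0:(d,0)\in\mathcal L\}$ contains a vector $p^*>0$.

In Sections III and IV, take $k_0<k_{\min}$. Let $k_0\alpha_i$ and $k_0\beta_i$ be the gains of $p_i$ and $q_i$, so that
$$1<r_0\le\alpha_i,\beta_i\le r,\qquad r_0=k_{\min}/k_0,\quad r=k_{\max}/k_0.$$
By (1), the *Newton target* $(p^+,q^+)=(p+\Delta p,q+\Delta q)$ lies in $\mathcal L$ and has the form $p_i^+=(1-\theta_i)p_i$, $q_i^+=\theta_iq_i$. The ODE becomes
$$\dot p_i=\alpha_i(p_i^+-p_i),\qquad \dot q_i=\beta_i(q_i^+-q_i).$$
With $\ell_i(t)=\int_0^t\theta_i$, this gives
$$
p_i=p_i(0)e^{-\alpha_i\ell_i},\qquad q_i=q_i(0)e^{-\beta_i(t-\ell_i)}. \tag{5}
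$$
Put $w_i=p_iq_i$. Since $(p^+)^\top q^+=0$,
$$
E\triangleq\sum_iw_i\theta_i^2=\sum_iw_i\theta_i,\qquad (q_i^+)^2\le E\,\frac{q_i}{p_i}. \tag{6}
$$

**Lemma 1.** *The gap satisfies $\dot G\le-\frac18(9r_0-r)G$.*

*Proof.* We have $\dot w_i=-(\beta_i+(\alpha_i-\beta_i)\theta_i)w_i$, which settles the case $r=r_0$. Otherwise put $a=(r-r_0)/2$. By (6),
$$
-\dot G=\sum_iw_i\big[\beta_i+(\alpha_i-\beta_i-a)\theta_i+a\theta_i^2\big]
\ge\sum_iw_i\Big[\beta_i-\frac{(\alpha_i-\beta_i-a)^2}{4a}\Big].
$$
The last bracket is concave in $(\alpha_i,\beta_i)\in[r_0,r]^2$. It equals $r_0-a/4=(9r_0-r)/8$ at three corners of the square and is larger at $(r,r)$. ∎

**Lemma 2.** *We have $\|q\|\lesssim e^{-r_0t}$. Moreover, $\|d\|\lesssim e^{rt}d^\top q(t)$ uniformly in $d\in\mathcal C$.*

*Proof.* For fixed $d\in\mathcal C$, put $W=\sum_id_iq_i/\beta_i$. By (4), $d^\top q^+=0$, so $\dot W=-d^\top q$. Hence
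$$e^{-rt}W(0)\le W(t)\le e^{-r_0t}W(0).$$
The upper bound with $d=p^*$ gives the first claim. The lower bound gives the second, because $\|d\|\lesssim W(0)$ and $W(t)\le d^\top q(t)$. ∎

The Newton target lies in $\mathcal L$, but $p^+$ need not be positive. Filtering repairs this. Choose $R$ with $Rp^*\ge p(0)$ and define
$$
\frac d{dt}(\tilde p,\tilde q)=(p^+,q^+)-(\tilde p,\tilde q),\qquad(\tilde p,\tilde q)(0)=(Rp^*,0).
$$
Then $(\tilde p,\tilde q)\in\mathcal L$ at all times. Define $P$ and $Q$ by
$$
\tilde p_i=\frac{p_i}{\alpha_i}+\Big(1-\frac1{\alpha_i}\Big)P_i,\qquad
\tilde q_i=\frac{q_i}{\beta_i}+\Big(1-\frac1{\beta_i}\Big)Q_i. \tag{7}
$$

**Lemma 3.**

*i) We have $\dot P=p-P$, $P>0$, $p\le r\tilde p$, and $\|\tilde q\|\lesssim e^{-t}$.*

*ii) For each index set $I$ and each $t$, there is $d\in\mathcal C$ with $d_I=0$, $d\le\tilde p$, and $\|\tilde p-d\|\lesssim e^{-t}+\|\tilde p_I\|$.*

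*Proof.* First, differentiating (7) gives $\dot P=p-P$ and $\dot Q=q-Q$. The choice of $R$ gives $P(0)>0$, so $P>0$ and $p\le r\tilde p$. Lemma 2 and $r_0>1$ give $\|Q\|\lesssim e^{-t}$. This proves i).

Second, $\tilde p$ belongs to the polyhedron $\{\xi\ge0:(\xi,\tilde q)\in\mathcal L,\ \xi_I=\tilde p_I\}$. This polyhedron is in standard form, with a fixed matrix and a right-hand side linear in $(\tilde q,\tilde p_I)$. Its vertices are therefore nonnegative vectors of norm $\lesssim\|\tilde q\|+\|\tilde p_I\|$. Writing $\tilde p$ as a convex combination of vertices plus a recession vector $d$ proves ii). ∎

**Lemma 4.** *For all positive gains, the trajectory exists and stays positive for all $t\ge0$.*

*Proof.* Suppose that the maximal interval is bounded. On it, $G$ and $q$ are bounded by Lemmas 1 and 2. Lemma 3 with $I=\emptyset$, Lemma 2, and (7) give
$$\|p\|\lesssim1+\|d\|\lesssim1+\tilde p^\top q\lesssim1+\|P\|.$$
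Since $\dot P=p-P$, Gronwall's inequality bounds $P$, and hence $p$. By (5), each $\ell_i$ is then bounded on both sides. The trajectory stays in a compact subset of the open orthant, contradicting maximality. ∎

## IV. Linear programming with gain ratio below three

Assume $\rho<3$ and choose $k_0\in(k_{\max}/3,k_{\min})$, so that $r<3$. Define
$$
F=\{i:\ p_i(t)\text{ has a finite positive limit}\},\qquad U=\{i:\ \inf_tp_i(t)>0\}\supseteq F .
$$
The aim is to show that $F$ contains every index.

### A. A filtered Lyapunov function

Put $\eta_i=P_i/p_i>0$ and
$$
\Phi_i(\eta)=\frac1{\beta_i}\int_1^\eta\big(1-\xi^{-\beta_i/\alpha_i}\big)d\xi,\qquad
\Lambda=\sum_i\Big(1-\frac1{\alpha_i}\Big)w_i\Phi_i(\eta_i).
$$
The function $\Phi_i$ is convex, with $\Phi_i(1)=\Phi_i'(1)=0$ and $\Phi_i''(1)>0$. Consequently,
$$
(\eta-1)\Phi_i'\ge\Phi_i\ge0,\qquad \lim_{\eta\to1}\frac{(\eta-1)\Phi_i'}{\Phi_i}=2,\qquad \eta\le C(1+\Phi_i(\eta)). \tag{8}
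$$

**Lemma 5.** *Let $\nu_i=3$ for $i\in F$ and $\nu_i=\beta_i+1$ otherwise. For all large $t$,*
$$
\dot\Lambda\le-\tfrac12E-\big(\min_i\nu_i\big)\Lambda+Ce^{-2t}\max_i\frac{q_i}{p_i}. \tag{9}
$$

*Proof.* First, the identity
$$\alpha_i\eta\Phi_i'(\eta)-(\alpha_i-\beta_i)\Phi_i(\eta)=\eta-1$$
holds because both sides vanish at 1 and have derivative 1. Since $\dot\eta_i=1-\eta_i+\alpha_i\theta_i\eta_i$, it gives
$$
\frac d{dt}\big(w_i\Phi_i(\eta_i)\big)=-w_i\big[\beta_i\Phi_i+(\eta_i-1)\Phi_i'\big]+w_i\theta_i(\eta_i-1).
$$
By (7), $(1-1/\alpha_i)w_i\theta_i(\eta_i-1)=(\tilde p_i-p_i)q_i^+$. By (6), $p^\top q^+=E$. Therefore
$$
\dot\Lambda=-E+\tilde p^\top q^+-\sum_i\Big(1-\frac1{\alpha_i}\Big)w_i\big[\beta_i\Phi_i+(\eta_i-1)\Phi_i'\big].
$$

Second, by (8), each bracket is at least $(\beta_i+1)\Phi_i$. If $i\in F$, then $P_i$ has the same limit as $p_i$, so $\eta_i\to1$. Since $\beta_i>1$, that bracket is eventually at least $3\Phi_i$.

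Last, take $d$ from Lemma 3 with $I=\emptyset$. As $d^\top q^+=0$, (6) gives
$$|\tilde p^\top q^+|=|(\tilde p-d)^\top q^+|\le C'e^{-t}\|q^+\|\le\tfrac12E+Ce^{-2t}\max_i\frac{q_i}{p_i}.\qquad∎$$

**Definition 1.** A rate $\lambda$ is *admissible* if $\lambda\notin\{\beta_1,\dots,\beta_N\}$, $\Lambda\lesssim e^{-\lambda t}$, and $\int_0^\infty e^{\lambda t}E\,dt<\infty$.

Suppose that, for some $\nu$,
$$
\min_i\nu_i\ge\nu\qquad\text{and}\qquad e^{-2t}\max_i(q_i/p_i)\lesssim e^{-\nu t}. \tag{10}
$$
Multiplying (9) by $e^{\lambda t}$ and integrating shows that every $\lambda<\nu$ other than the $\beta_i$ is admissible.

To verify (10), we use the following implication for $0\le\mu\le r$:
$$
q_i\lesssim e^{-\mu t}\quad\Longrightarrow\quad q_i/p_i\lesssim e^{(r-2\mu)t}. \tag{11}
$$
Indeed, (5) gives $\ell_i\le(1-\mu/r)t+C$, and hence $1/p_i\lesssim e^{(r-\mu)t}$.

By Lemma 2 and (11) with $\mu=1$, condition (10) holds with $\nu=\min\{2,4-r\}>1$. Thus some $\lambda>1$ is admissible.

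### B. Raising the decay rate

**Lemma 6.** *If $\lambda$ is admissible, then $w_i\lesssim e^{-\lambda t}$ for all $i\notin F$, and $\|p\|\lesssim1+e^{(r-\lambda)t}$.*

*Proof.* First, fix $i\notin F$ and put $Z=(e^{\beta_it}w_i)^{1/2}$. Then
$$
\dot Z=\tfrac12(\beta_i-\alpha_i)\theta_iZ,\qquad |\theta_i|Z\le e^{(\beta_i-\lambda)t/2}\big(e^{\lambda t}E\big)^{1/2}.
$$
If $\beta_i>\lambda$, the Cauchy–Schwarz inequality on $[0,t]$ gives $Z\lesssim e^{(\beta_i-\lambda)t/2}$.

If $\beta_i<\lambda$, it gives $\int_t^\infty|\theta_i|Z\lesssim e^{(\beta_i-\lambda)t/2}$, so $Z$ converges. A positive limit would make $\theta_i$ integrable and put $i$ in $F$. Hence the limit is zero, and again $Z\lesssim e^{(\beta_i-\lambda)t/2}$. This proves the first claim.

Second, $\tilde p_F$ is bounded. Take $d$ from Lemma 3 with $I=F$, so that $\|p\|\lesssim1+\|d\|$. By Lemma 2, (7), and (8),
$$
\|d\|\lesssim e^{rt}\sum_{i\notin F}\tilde p_iq_i\le e^{rt}\sum_{i\notin F}w_i(1+\eta_i)\lesssim e^{rt}\Big(\sum_{i\notin F}w_i+\Lambda\Big)\lesssim e^{(r-\lambda)t}.\qquad∎
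$$

**Lemma 7.** *Let $\lambda>1$ be admissible and put $\mu=(\lambda+1)/2$. Then $\beta_i>\mu$ and $q_i\lesssim e^{-\mu t}$ for all $i\notin U$.*

*Proof.* For $i\in U$, Lemma 2 gives $q_i/p_i\lesssim e^{-r_0t}$. By (6),
$$e^{\mu t}|q_i^+|\lesssim\big(e^{\lambda t}E\big)^{1/2}e^{(1-r_0)t/2},$$
which is integrable. Let $j\notin U$ minimize $\beta_j$, and put $W=\sum_{i\notin U}p_i^*q_i/\beta_i$. Since $(p^*)^\top q^+=0$,
$$
\dot W=-\sum_{i\notin U}p_i^*q_i-\sum_{i\in U}p_i^*q_i^+\le-\beta_jW+\sum_{i\in U}p_i^*|q_i^+|.
$$
Thus $W\lesssim e^{-\min\{\beta_j,\mu\}t}$. If $\beta_j\le\mu$, then $q_j\lesssim e^{-\beta_jt}$. By (5), $\ell_j$ would be bounded above and $j$ would lie in $U$. Hence $\beta_j>\mu$, and both claims follow. ∎

**Lemma 8.** *Some $\lambda>r$ is admissible.*

*Proof.* Put $\delta=\min\{1/3,(3-r)/2\}$, and let $\lambda\in(1,r]$ be admissible. It suffices to verify (10) with $\nu=\lambda+\delta$. Then $\lambda$ can be raised by at least $\delta/2$, and finitely many repetitions pass $r$.

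First, $q_i/p_i\lesssim e^{-t}$ on $U$. Off $U$, Lemma 7 and (11) give $q_i/p_i\lesssim e^{(r-\lambda-1)t}$. Since $\lambda\le r$,
$$e^{-2t}\max_i(q_i/p_i)\lesssim e^{-(\lambda+3-r)t}.$$

Second, we check $\nu_i\ge\lambda+\delta$ in four cases.

- If $i\in F$, then $\nu_i=3\ge\lambda+\delta$.
- If $i\notin U$, then $\nu_i>\lambda+(3-\lambda)/2\ge\lambda+\delta$ by Lemma 7.
- If $i\in U\setminus F$ and $\beta_i>\lambda$, then $\nu_i>\lambda+1$.
- If $i\in U\setminus F$ and $\beta_i<\lambda$, then Lemma 6 and (5) give $(\beta_i-\alpha_i)\ell_i\le-(\lambda-\beta_i)t+C$. Since $\ell_i$ is bounded above, this forces $\beta_i>\alpha_i$. Therefore
$$
\log p_i\ge\frac{\alpha_i(\lambda-\beta_i)}{\beta_i-\alpha_i}\,t-C\ge\frac{\lambda-\beta_i}{\beta_i-1}\,t-C.
$$
The bound on $\|p\|$ in Lemma 6 now gives $\lambda-\beta_i\le(3-\lambda)(\beta_i-1)$, that is, $\beta_i\ge3/(4-\lambda)$. Hence
$$\nu_i-\lambda\ge\frac3{4-\lambda}+(4-\lambda)-3\ge2\sqrt3-3>\frac13.\qquad∎$$

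### C. The mismatch-tolerant certificate

Lemmas 1, 4, 6, and 8 now yield the main result.

**Theorem 1.** *Consider any LP, any positive initial point, and any gains with $k_{\max}<3k_{\min}$. For either choice of $\omega$, the trajectory of (2) converges to a strictly complementary solution of the HMCP at a finite time $T$. For $\omega=\hat x^\top\hat s$,*
$$
T\le\frac{8\arctan G(0)}{9k_{\min}-k_{\max}}<\frac{4\pi}{9k_{\min}-k_{\max}}. \tag{12}
$$

*Proof.* First, take an admissible $\lambda>r$. By Lemmas 2 and 6, $p$ and $q$ are bounded, so $\ell_i$ and $t-\ell_i$ are bounded below. Hence
$$w_i=w_i(0)e^{-\alpha_i\ell_i-\beta_i(t-\ell_i)}\gtrsim e^{-rt}.$$
By Lemma 6, no index lies outside $F$. Thus $p\to p^\infty>0$ and $q\to0$. The filtered point $(\tilde p,\tilde q)\in\mathcal L$ has the same limit, so $(p^\infty,0)\in\mathcal L$. This is a strictly complementary solution.

Second,
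$$|\theta_i|\le(E/w_i)^{1/2}\lesssim e^{(r-\lambda)t/2}\big(e^{\lambda t}E\big)^{1/2}$$
is integrable. By (1), $M\hat x-\hat s=-(M\Delta\hat x-\Delta\hat s)$. Hence both choices of $\omega$ satisfy $\omega\lesssim e^{-t}+\sum_i|\theta_i|$, and (3) gives $T<\infty$.

Last, for $\omega=G$, Lemma 1 reads
$$\frac{dG}{dt_{\rm ph}}\le-\frac{9k_{\min}-k_{\max}}8\,(1+G^2).$$
Integration gives (12). ∎

**Remark 1.** Suppose that all gains lie in $[(1-\epsilon)k,(1+\epsilon)k]$ with $\epsilon<1/2$. With $\omega=G$, the nominal gain
$$k=\frac{\pi}{2T_p(1-5\epsilon/4)}$$
certifies $T\le T_p$. At $\epsilon=0$, this is the formula of [1].

## V. Examples

The following examples show why Theorem 1 needs the bound on the ratio, the gap signal, and linearity. Throughout, $k_0=1$.

### A. An LP that fails above ratio three

**Theorem 2.** *Let $\rho>3$ and consider the feasible LP*
$$\min\ 0\quad\text{s.t.}\quad L(x_1-2x_2)\ge1,\quad x\ge0 .$$
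*Give gain 1 to $x_1,x_2,s_1,s_2$ and gain $\rho$ to $y,v,\tau,\kappa$, and start from the all-ones point. For all sufficiently large $L$, the trajectory settles in finite time at a point with $\tau=\kappa=0$. At all earlier times, the output is infeasible, with $L(x_1-2x_2)/\tau\le-1$.*

*Proof.* First, rescale the variables as
$$X=(x_1,\,2x_2,\,\tau/L,\,v/L),\qquad Y=(s_1,\,s_2/2,\,L\kappa,\,Ly).$$
The graph of $M$ consists of the points with $X_1=X_2+X_3+X_4$ and $Y=\zeta(-1,1,1,1)$ for some $\zeta$. By (5), $X_iY_i$ equals $e^{-t}$ for $i=1,2$ and $e^{-\rho t}$ for $i=3,4$. By symmetry, $X_3=X_4\triangleq a$. With $u=X_2-X_1$, solving (1) gives
$$
\dot X_1=\zeta e^tX_1^2,\quad\dot X_2=-\zeta e^tX_2^2,\quad\dot a=-\rho\zeta e^{\rho t}a^2,\quad
\zeta=\frac{u+2a}{e^t(X_1^2+X_2^2)+2e^{\rho t}a^2}.
$$
Initially $u=1$ and $a=1/L$.

Second, choose $\delta\in(0,1]$ with $\nu\triangleq1+2\delta<(\rho-1)/2$. Define $t_0$ by $\delta^2e^{(\rho-1-2\nu)t_0}=4$, and let $1/L<\delta e^{-\nu t_0}$. We claim that
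$$u\ge e^{-\nu t},\qquad a<\delta e^{-\nu t}\qquad(t\ge0). \tag{13}$$
Let $t_1\le\infty$ be the first time at which $u=0$ or $a=\delta e^{-\nu t}$. Before $t_1$, we have $\zeta>0$, so $1\le X_1\le X_2\le2$ and $a$ decreases. Also
$$\dot u\ge-u-2a\ge-u-2\delta e^{-\nu t},$$
and comparison gives $u\ge e^{-\nu t}$.

If $t_1$ were finite, we would thus have $a(t_1)=\delta e^{-\nu t_1}$ and $t_1>t_0$. At that time $\Omega\triangleq e^{(\rho-1)t_1}a^2\ge4$, so
$$-\frac{\dot a}a\ge\rho\,\frac{2\Omega}{8+2\Omega}\ge\frac\rho2>\nu .$$
This is impossible when $ae^{\nu t}$ first reaches $\delta$ from below, which proves (13).

Last, (13) gives $\tau\to0$ and $L(x_1-2x_2)/\tau=-u/a\le-1$. The coordinates $X_1,X_2$ converge monotonically, and $Y$ decays exponentially by Lemma 2. The remaining residual satisfies $\frac d{dt}(u+2a)\le-(u+2a)$. Hence $\omega$ decays exponentially and $T<\infty$. ∎

### B. The residual norm gives no certificate

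**Theorem 3.** *Let $\omega=\|z\|$ and $\rho>1$. The settling time is unbounded over LPs with one inequality constraint besides $x\ge0$, positive initial points, and gains in $[1,\rho]$.*

*Proof.* Fix $S>0$. The span of $\{e^{-\alpha t}:\alpha\in[1,\rho]\}$ is dense in $C[0,S]$, because difference quotients in $\alpha$ approximate every $t^je^{-t}$. Choose $\xi\in\mathbb R^n$ and $\alpha_i\in[1,\rho]$ with
$$\Big|\sum_i\xi_ie^{-\alpha_it}-1\Big|\le\tfrac14\qquad\text{on }[0,S].$$
For small $\epsilon>0$, consider $\min\mathbf 1^\top x$ subject to $\epsilon^{-1}\xi^\top x\ge0$ and $x\ge0$. Give $x_i$ the gain $\alpha_i$ and all other states the gain 1. Start from
$$x=\epsilon\mathbf 1,\quad v=\kappa=\epsilon,\quad y=\epsilon^2,\quad\tau=1,\quad s=\mathbf 1-\epsilon\xi.$$
Substitution in (1) shows that $y,\tau,s$ stay constant, while $x_i=\epsilon e^{-\alpha_it}$ and $v=\kappa=\epsilon e^{-t}$. One entry of $z$ equals $\sum_i\xi_ie^{-\alpha_it}-\epsilon e^{-t}$, and the others are $O(\epsilon)$. For small $\epsilon$, we have $1/2\le\|z\|\le2$ on $[0,S]$. By (3), $T\ge2S/5$. ∎

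### C. QPs tolerate no mismatch

**Theorem 4.**

*i) Consider $\min_{x\ge0}(x-2)^2/8$, with gain 1 for $x,s,\kappa$ and any gain $\alpha\in(0,1)$ for $\tau$. No trajectory with $x(0)<2\tau(0)$ converges to a solution of the HMCP with $\tau>0$. This includes the all-ones start.*

*ii) For every $\rho>1$, there are a one-variable strongly convex QP and gains of ratio $\rho$ for which the all-ones trajectory reaches the origin in finite time, while the objective error of $x/\tau$ stays at least 1.*

*Proof.* Since $\psi$ is homogeneous of degree one, the Newton target satisfies $\hat s^+=\nabla\psi(\hat x)\hat x^+$. Write it as
$$\hat x^+=((1-\theta_1)x,\ (1-\theta_2)\tau),\qquad \hat s^+=(\theta_1s,\ \theta_2\kappa).$$

For i), put $X=x/(2\tau)$, $\Gamma=1-X$, $\sigma=2s/\tau$, and $\chi=\kappa/\tau$. The Newton equations become
$$
\theta_1\sigma=X(1-\theta_1)-(1-\theta_2),\qquad\theta_2\chi=X(1-2X)(1-\theta_1)+X^2(1-\theta_2).
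$$
Solving them and using $\dot\Gamma=X(\theta_1-\alpha\theta_2)$ gives
$$
\theta_2=\frac{X\Gamma(\Gamma+\sigma)}{X\Gamma^2+X^2\sigma+\chi(X+\sigma)},\qquad
\dot\Gamma=-\frac{X\Gamma}{X+\sigma}+X\Big(\frac1{X+\sigma}-\alpha\Big)\theta_2. \tag{14}
$$
The set $\Gamma=0$ is invariant, so $\Gamma>0$ and $\theta_2>0$ throughout.

Suppose that the trajectory converges to a solution with $\tau>0$. Then $X\to1$ and $\sigma,\chi\to0$. The integrals of $\theta_1$ and $\theta_2$ converge because $x$ and $\tau$ have positive limits. As in (5), $s$ and $\kappa$ are then of exact order $e^{-t}$, which also forces $t\to\infty$.

Put $J=\Gamma^2/(\Gamma^2+e^{-t})$. By (14), $\theta_2\gtrsim J$ for large $t$, so $\int^\infty J\,dt<\infty$. Since $\alpha<1$, (14) also gives $\dot\Gamma+\Gamma\gtrsim J$ for large $t$. For $V=e^t\Gamma$, this means
$$-\frac d{dt}\frac1V\gtrsim\frac{e^tJ}{V^2}=1-J.$$
The right side has infinite integral, which contradicts $1/V>0$.

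For ii), take
$$f(x)=\tfrac H2(x-1)^2-B(x-1),\qquad H=\frac{2\rho}{(\rho-1)^2},\quad B=\frac{\rho+1}{\rho-1}.$$
Give gain $\rho$ to $x,\kappa$ and gain 1 to $s,\tau$. On the ray $x=\tau=s=\kappa$,
$$
\nabla\psi=\begin{bmatrix}H&-B-H\\B-H&H\end{bmatrix},\qquad\nabla\psi\begin{bmatrix}\rho\\1\end{bmatrix}=\begin{bmatrix}1\\\rho\end{bmatrix}.
$$
Hence $\theta_1=1/(1+\rho)$ and $\theta_2=\rho/(1+\rho)$, and all four states equal $e^{-\rho t/(1+\rho)}$. By (3), $T<\infty$. The output is $x/\tau\equiv1$, with objective error $B^2/(2H)=(\rho+1)^2/(4\rho)\ge1$. ∎

## VI. Conclusion: limitations and future work

This article determined the integrator tolerance of the homogeneous Newton ODE. The supremum of safe gain ratios is 3 for LPs and 1 for convex QPs, and hence 1 for general convex programs.

**Discussion (1):** In Theorem 1, mismatch causes no error in the answer. It can only change which strictly complementary solution is reached and when. Using $\hat x^\top\hat s$ in place of $\|z\|$ needs no new multipliers, since the products $\hat x_i\hat s_i$ already occur in (1).

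**Discussion (2):** For an LP, all Newton targets lie in one fixed subspace, so they can be averaged over time. Homogenizing a QP introduces a quadratic-over-linear term, and that subspace then moves with the state. Theorem 4 shows that this is a real obstruction.

**Limitations.** The boundary case $\rho=3$ is not decided. The gains are constant, and the algebraic block that solves (1) is taken to be exact and instantaneous. Noise, coefficient errors, and saturation are outside the model.

**Future work.** It remains to treat time-varying gains and to find an infeasibility-detecting Newton ODE for QPs with a positive, data-independent tolerance.

## References

[1] L. Wu, A. Adegbege, Y. Song, and R. D. Braatz, "Arbitrarily small execution-time certificate: What was missed in analog optimization," arXiv:2505.10366, 2025.

[2] L. Wu, Y. Che, W. G. Y. Tan, E. Iliakis, R. D. Braatz, and J. Drgoňa, "Fixed-time-stable ODE representation of Lasso," arXiv:2604.02069, 2026.

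[3] S. Khoja, K. Sawant, P. Jain, S. Dhople, and J. Poon, "Automated synthesis of hardware-implementable analog circuits for constrained optimization," arXiv:2604.19100, 2026.

[4] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Math. Oper. Res.*, vol. 19, 1994.

[5] E. D. Andersen and Y. Ye, "On a homogeneous algorithm for the monotone complementarity problem," *Math. Program.*, vol. 84, 1999.

[6] I. Adler and R. D. C. Monteiro, "Limiting behavior of the affine scaling continuous trajectories for linear programming problems," *Math. Program.*, vol. 50, 1991.

[7] M. Kojima, N. Megiddo, and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Math. Program.*, vol. 61, 1993.

[8] M. Muramatsu and R. J. Vanderbei, "Primal-dual affine-scaling algorithms fail for semidefinite programming," *Math. Oper. Res.*, vol. 24, 1999.

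[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[10] S. P. Boyd, T. Parshakova, E. K. Ryu, and J. J. Suh, "Optimization algorithm design via electric circuits," *Adv. Neural Inf. Process. Syst.*, vol. 37, 2024.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[12] N. Cressie and T. R. C. Read, "Multinomial goodness-of-fit tests," *J. Roy. Statist. Soc. Ser. B*, vol. 46, 1984.

[13] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, Princeton Univ. Press, 1956.
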